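\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\iT}{^{-\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sr}{\stackrel}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\range}{range}

\title{Nonanticipative Rate Distortion Function of Time-Varying Gauss-Markov
Processes via a Change of Measure:\\ A Short Proof of the Corrected
Reverse-Waterfilling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short derivation of the finite-horizon nonanticipative
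rate distortion function of a time-varying multidimensional Gauss-Markov process
under a time-averaged mean square error constraint. The reverse-waterfilling
formula in the main theorem of Stavrou, Charalambous, Charalambous and Loyka
(arXiv:1603.04172, Theorem 5.2) is known to be false as stated, and we exhibit a
two-sample scalar counterexample. We prove all five parts of that theorem after
one correction: the matrices that diagonalize the prediction error covariances
obey a backward recursion instead of being orthogonal. The result holds for
arbitrary, possibly singular, system matrices and for every positive distortion
up to the average source power. The converse is one change of measure followed
by a telescoping sum. It needs no reduction to Gaussian test channels and no
convex optimization. Its equality case shows that the optimal reproduction
distribution is unique, and that orthogonal matrices cannot be retained in
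general.
\end{abstract}

\noindent{\bf Key words.} Nonanticipative rate distortion function, Gauss-Markov
process, reverse-waterfilling, change of measure, causal filters.

\section{Introduction}\label{sec:intro}

Gorbunov and Pinsker in \cite{GP73,GP74} asked how much information a
reproduction of a random process must carry if it is to meet a fidelity
criterion without access to future samples. This quantity is now called the
Nonanticipative Rate Distortion Function (NRDF), or sequential rate distortion
function. Tatikonda, Sahai and Mitter in \cite{TSM} applied it to control over
communication channels. For vector Gauss-Markov sources with Mean Square Error
(MSE) distortion, they proposed to compute it by reverse-waterfilling on the
eigenvalues of the prediction error covariance. Stavrou \emph{et al.} in
\cite[Theorem 5.2]{SCCL} stated a finite-horizon, time-varying version of this
rule as their main theorem. Part (1) of that theorem is the formula for the
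NRDF, and parts (2)--(5) describe a filter and a feedback realization.

Part (1) is false, so the theorem cannot be proved as printed. The defect is
known. Stavrou, Tanaka and Tatikonda in \cite{STT} gave a counterexample to the
rule in the time-invariant case; see also \cite{SCC} and the introduction of
\cite{SOC} for the finite horizon. The journal version \cite{SCCL18} of
\cite{SCCL} replaces the formula by an optimization problem and its
Karush-Kuhn-Tucker (KKT) conditions, with algorithms that give upper bounds in
general.

Several correct descriptions are available. Tanaka \emph{et al.} in \cite{TKPM}
reduced the problem, for nonsingular noise and per-letter constraints, to
semidefinite programming. Optimal test channels are studied in
\cite{SCCL18,CCKS}, and a stationary realization with nonorthogonal
diagonalizing matrices is given in \cite{SOC}. Fox and Tishby in \cite{FT}
obtained coupled forward and backward waterfilling equations for
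information-constrained linear controllers. In economics the problem is known as
dynamic rational inattention \cite{AY,MWY}. There, Afrouzi and Yang in \cite{AY}
solved the KKT conditions by a weighted reverse-waterfilling whose weights obey
a backward equation.

\subsection{Problem Statement}

We consider the question that \cite[Theorem 5.2]{SCCL} addresses.

\begin{problem}[Filtering with fidelity]\label{prob}
Given a time-varying Gauss-Markov process $X_0,\ldots,X_n$ and a level $D$, find
the least information rate of a nonanticipative reproduction with average MSE at
most $D$, together with an encoder, channel and decoder that attain it.
\end{problem}

\subsection{Relation between Earlier Proofs and the Present Proof}

The route to a correct waterfilling solution in the works above has four stages.
\begin{itemize}
\item[(i)] An arbitrary reproduction is replaced by a linear Gaussian one,
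without increasing rate or distortion \cite[Lemma 1]{TKPM}.
\item[(ii)] The latter is rewritten as a sensor followed by a Kalman filter
\cite[Lemma 2]{TKPM}.
\item[(iii)] The choice of sensors is turned into a log-determinant program,
which is shown to be convex, solvable and free of duality gap
\cite[Section IV]{TKPM}.
\item[(iv)] The matrix KKT conditions are derived and solved \cite{SCCL18,AY}.
\end{itemize}
We use none of these stages. We write down the waterfilling equations, form one
likelihood ratio from their solution, and test every reproduction against it.
The outside facts required are nonnegativity of relative entropy, the chain rule
for mutual information, elementary properties of Gaussian vectors and symmetric
matrices, and Brouwer's fixed point theorem. The last serves only to show that
the equations have a solution.

\subsection{Contributions}

We obtain the following, for the source of \cite{SCCL} with no rank assumptions
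and for every positive distortion up to the average source power.

\noindent{\bf (R1)} We give a short, self-contained proof of the five parts of
\cite[Theorem 5.2]{SCCL}, with orthogonality of the diagonalizing matrices
replaced by the recursion \eqref{W3}. The proof also covers parts (2)--(5) for
the original orthogonal matrices, except for the claim of optimality.

\noindent{\bf (R2)} We show that the optimal reproduction distribution is
unique. Two examples then show that the original formula is wrong, and that
changing the water levels alone cannot make the original realization optimal.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:nrdf} defines the
NRDF. Section~\ref{sec:main} contains the theorems and examples, and
Section~\ref{sec:concl} concludes. The main proof is Appendix~\ref{app:main}.
Uniqueness, which that proof does not use, is proved in
Appendix~\ref{app:unique}.

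\section{Notation}\label{sec:notation}

We write $\mathbb N_0^n=\{0,\ldots,n\}$, and logarithms are natural. The symbols
$I_p$, $M^\dagger$ and $\preceq$ stand for the identity matrix, the
Moore-Penrose inverse of $M$ and the semidefinite order. The norm $\|\cdot\|$ is
the Euclidean norm or the associated operator norm. The Gaussian law
$N(m;\Sigma)$ may be singular. For a continuous $f:\mathbb R\to\mathbb R$ and a
symmetric matrix $S$, the matrix $f(S)$ is obtained by applying $f$ to the
eigenvalues. It depends continuously on $S$, as one sees by approximating $f$
with polynomials. We set $0/0=1$, and every term with the factor $A_{-1}$ is
zero.

\section{NRDF of Gauss-Markov Processes}\label{sec:nrdf}

\noindent{\bf Source Distribution.} The source $X^n=(X_0,\ldots,X_n)$ satisfies
\begin{equation}\label{source}
X_{t+1}=A_tX_t+B_tW_t,\qquad t\in\mathbb N_0^{n-1}.
\end{equation}
Here $X_0\sim N(0;\Sigma_{X_0})$ and the vectors $W_t\sim N(0;I_k)$ are mutually
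independent. The matrices $A_t\in\mathbb R^{p\times p}$,
$B_t\in\mathbb R^{p\times k}$ and $\Sigma_{X_0}\succeq0$ are arbitrary. We put
$\Sigma_{X_t}=\cov(X_t)$.

\medskip
\noindent{\bf Reproduction Distribution.} A \emph{reproduction} consists of
initial data $Y^{-1}$, with a fixed law $\mu$, and arbitrary stochastic kernels
${\bf P}(dy_t|y^{t-1},x^t)$ on $\mathbb R^p$. We write $Y_0^t=(Y_0,\ldots,Y_t)$
and $Y^t=(Y^{-1},Y_0^t)$. As in \cite{SCCL}, the joint law is
\[
\mu(dy^{-1})\otimes\bigotimes_{t=0}^n
\big({\bf P}(dx_t|x^{t-1})\otimes{\bf P}(dy_t|y^{t-1},x^t)\big).
\]
Thus $Y^{-1}$ is independent of $X^n$, so that
$I(X^n;Y_0^n|Y^{-1})=I(X^n;Y^n)$, and
\begin{equation}\label{causal}
X_{t+1}-A_tX_t\sim N(0;B_tB_t\T)\quad\text{is independent of }(X^t,Y^t).
\end{equation}
For any reproduction we let $\widehat X_{t|s}=\E\{X_t|Y^s\}$.

\begin{definition}[NRDF]
$R^{na}_{0,n}(D)$ is the infimum of $\frac1{n+1}I(X^n;Y_0^n|Y^{-1})$ over all
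reproductions such that
\begin{equation}\label{fidelity}
\frac1{n+1}\sum_{t=0}^n\E\|X_t-Y_t\|^2\le D.
\end{equation}
\end{definition}

The normalization is that of \cite[Theorem 5.2]{SCCL}. Let
$D_{\max}=\frac1{n+1}\sum_t\trace\Sigma_{X_t}$. If $D\ge D_{\max}$, the choice
$Y_t=0$ shows that the NRDF is zero. If $D=0<D_{\max}$, then $Y_0^n=X^n$ has a
nonatomic law and the NRDF is infinite. It therefore suffices to treat
$0<D\le D_{\max}$.

\section{Reverse-Waterfilling Solution and Its Realization}\label{sec:main}

In this section, we introduce a family of feedback schemes and identify an
optimal member. The family is that of \cite{SCCL}, except that $E_t$ need not be
orthogonal.

\begin{definition}[Allocation]\label{def:alloc}
Let $E_t\in\mathbb R^{p\times p}$ be invertible and let
$H_t=\diag\{\eta_{t,1},\ldots,\eta_{t,p}\}$ with $0\le\eta_{t,i}<1$, for
$t\in\mathbb N_0^n$. Starting from $\Pi_{0|-1}=\Sigma_{X_0}$, put
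\begin{equation}\label{forward}
\begin{aligned}
\Lambda_t&=E_t\Pi_{t|t-1}E_t\T,&\Delta_t&=(I_p-H_t)\Lambda_t,\\
\Pi_{t|t}&=E_t^{-1}\Delta_tE_t\iT,\qquad&
\Pi_{t+1|t}&=A_t\Pi_{t|t}A_t\T+B_tB_t\T\quad(t<n).
\end{aligned}
\end{equation}
We call $\{E_t,H_t\}$ an allocation if each $\Lambda_t$ is diagonal, with
entries $\lambda_{t,i}$, and $\eta_{t,i}=0$ whenever $\lambda_{t,i}=0$. With
$\delta_{t,i}=(1-\eta_{t,i})\lambda_{t,i}$, its rate and distortion are
\begin{equation}\label{rd}
r=\frac12\frac1{n+1}\sum_{t=0}^n\sum_{i=1}^p
\log\frac{\lambda_{t,i}}{\delta_{t,i}},\qquad
d=\frac1{n+1}\sum_{t=0}^n\trace\Pi_{t|t}.
\end{equation}
\end{definition}

Fix any diagonal matrices $Q_t\succ0$. Let the channel noises
$V_t^c\sim N(0;Q_t)$ be independent of one another and of $(X^n,Y^{-1})$. Put
$\Phi_t=(H_t\Delta_tQ_t^{-1})^{1/2}$ and $\Theta_t=\Phi_t^\dagger H_t$. An
allocation then defines, recursively in $t$, the reproduction
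\begin{equation}\label{scheme}
K_t=X_t-\widehat X_{t|t-1},\quad
Z_t=\Theta_tE_tK_t+V_t^c,\quad
\tilde K_t=E_t^{-1}\Phi_tZ_t,\quad
Y_t=\widehat X_{t|t-1}+\tilde K_t.
\end{equation}

\begin{theorem}[$R^{na}_{0,n}(D)$ of a time-varying Gauss-Markov process]
\label{thm:main}
Consider the source \eqref{source} and let $0<D\le D_{\max}$.

\noindent{\bf (1)} There exist a level $\xi>0$ and an allocation such that
\begin{gather}
\delta_{t,i}=\min\{\xi,\lambda_{t,i}\}\quad\text{for all }t,i,\label{W1}\\
\frac1{n+1}\sum_{t=0}^n\trace\Pi_{t|t}=D,\label{W2}\\
E_n\T E_n=I_p,\qquad
E_t\T E_t=I_p+A_t\T E_{t+1}\T(I_p-H_{t+1})E_{t+1}A_t\quad(t<n).\label{W3}
\end{gather}
For every such level and allocation,
\begin{equation}\label{value}
R^{na}_{0,n}(D)=\frac12\frac1{n+1}\sum_{t=0}^n\sum_{i=1}^p
\log\frac{\lambda_{t,i}}{\delta_{t,i}}.
\end{equation}
For any allocation, the reproduction \eqref{scheme} has the following
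properties.

\noindent{\bf (2)} $K_t\sim N(0;\Pi_{t|t-1})$. With $C_t=E_t^{-1}H_tE_t$ and
\[
M_t=C_t\Pi_{t|t-1}C_t\T+E_t^{-1}\Phi_tQ_t\Phi_t\T E_t\iT
=E_t^{-1}H_t\Lambda_tE_t\iT,
\]
the Kalman filter equations hold for $t<n$:
\begin{align*}
\widehat X_{t+1|t}&=A_t\widehat X_{t|t-1}
+A_t\Pi_{t|t-1}C_t\T M_t^\dagger\big(Y_t-\widehat X_{t|t-1}\big),\\
\Pi_{t+1|t}&=A_t\big(\Pi_{t|t-1}
-\Pi_{t|t-1}C_t\T M_t^\dagger C_t\Pi_{t|t-1}\big)A_t\T+B_tB_t\T.
\end{align*}
{\bf (3)} $Y_t=\widehat X_{t|t-1}+C_tK_t+E_t^{-1}\Phi_tV_t^c$. The average MSE
is $d$, and $I(X^n;Y_0^n|Y^{-1})=(n+1)r$. In particular, for an allocation as in
{\bf(1)}, the reproduction \eqref{scheme} attains $R^{na}_{0,n}(D)$.

\noindent{\bf (4)} $\widehat X_{t|t-1}=A_{t-1}Y_{t-1}$ and
$\widehat X_{t|t}=Y_t$. Hence
\[
Y_t=A_{t-1}Y_{t-1}+E_t^{-1}\Phi_tZ_t,\qquad
Z_t=\Theta_tE_t(X_t-A_{t-1}Y_{t-1})+V_t^c.
\]
{\bf (5)} $\sigma\{Y^t\}=\sigma\{Y^{-1},\tilde K_0,\ldots,\tilde K_t\}$ for all
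$t\in\mathbb N_0^n$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Relations to existing results]\label{rem:rel}\
\begin{itemize}
\item[(a)] Replacing \eqref{W3} by $E_t\T E_t=I_p$ gives
$\trace\Pi_{t|t}=\sum_i\delta_{t,i}$ and returns the statement of
\cite[Theorem 5.2]{SCCL}. (The inverses of $M_t$ and $\Phi_t$ written there must
be read as pseudoinverses when some $\eta_{t,i}=0$.) The two statements coincide
if $n=0$ or all $A_t=0$. The extra term in \eqref{W3} accounts for the effect of
today's error on tomorrow's prediction. It is lost in \cite[Appendix B]{SCCL},
where the Lagrangian is differentiated in $\delta_{t,i}$ with $\Lambda_{t+1}$
held fixed.
\item[(b)] We do not claim the corrected equations as new. For nonsingular
covariances, \eqref{W1} and \eqref{W3} are a finite-horizon, undiscounted form
of the waterfilling rule and Euler equation of \cite{AY}, with $E_t\T E_t$ as
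the weight matrix. Our contribution is the proof.
\item[(c)] Bounding mutual information by the mean of a test log-likelihood
ratio is the classical dual method of rate distortion theory \cite{Berger}, and
it is also the idea behind \cite[Theorem 4.2]{SCCL}. The proof of
\cite[Lemma 1]{TKPM} uses the ratio of a Gaussian law fitted to each competing
reproduction. Our ratio \eqref{ratio} has fixed covariances and leads directly
to the value \eqref{value}.
\item[(d)] The statement in \cite{SCCL} displays an initial estimate
$\widehat X_{0|-1}$ and covariance $\bar\Pi_{0|-1}$. Under the joint law of
Section~\ref{sec:nrdf} these are $0$ and $\Sigma_{X_0}$. Suppose instead that
$X_0-\widehat X_{0|-1}\sim N(0;\bar\Pi_{0|-1})$ is independent of $Y^{-1}$.
Subtracting $A_{t-1}\cdots A_0\widehat X_{0|-1}$ from both $X_t$ and $Y_t$
preserves the MSE and $I(X^n;Y_0^n|Y^{-1})$, and reduces this case to ours.
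\end{itemize}
\end{remark}

The equality case of the same proof gives the next result.

\begin{theorem}[Uniqueness of the optimal reproduction]\label{thm:unique}
Consider the source \eqref{source} and let $0<D\le D_{\max}$. All reproductions
that satisfy \eqref{fidelity} and attain $R^{na}_{0,n}(D)$ induce the same law
of $(X^n,Y_0^n)$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:unique}.
\end{proof}

\subsection{Examples}

The following examples show why the correction is needed.

\begin{example}[The original formula fails]\label{ex:scalar}
Let $n=p=1$, $A_0=B_0=\Sigma_{X_0}=1$ and $D=5/8$. The rule of \cite{SCCL} gives
$\xi=\delta_0=\delta_1=5/8$, $\lambda_0=1$ and $\lambda_1=13/8$, hence the value
$\frac14\log\frac{104}{25}$. Now take independent noises $U_0\sim N(0;1/4)$ and
$U_1\sim N(0;3/8)$, and let
\[
Y_0=\tfrac12X_0+U_0,\qquad Y_1=Y_0+\tfrac12(X_1-Y_0)+U_1.
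\]
The two errors have variances $1/2$ and $3/4$, so \eqref{fidelity} holds. Each
step carries $\frac12\log2$ nats, so the rate is
\[
\tfrac14\log4<\tfrac14\log\tfrac{104}{25}.
\]
This disproves part (1) of \cite[Theorem 5.2]{SCCL}. Moreover, $\xi=3/4$,
$E_0^2=3/2$, $E_1=1$ and $H_0=H_1=1/2$ solve \eqref{W1}--\eqref{W3}, so
$R^{na}_{0,1}(5/8)=\frac14\log4$.
\end{example}

\begin{example}[Orthogonal matrices do not suffice]\label{ex:vector}
Let $n=1$, $p=2$, $D=11/8$ and
\[
\Sigma_{X_0}=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
A_0=\diag\{1,0\},\qquad B_0=I_2.
\]
Put $\xi=3/4$ and $G=\diag\{3/2,1\}$. Take $E_1=I_2$ and $E_0=OG^{1/2}$, with
$O$ orthogonal and such that $\Lambda_0$ is diagonal. Since
$\Lambda_0\succeq I_2$, the rule \eqref{W1} gives
\[
\Pi_{0|0}=\xi G^{-1}=\diag\{\tfrac12,\tfrac34\},\quad
\Lambda_1=\diag\{\tfrac32,1\},\quad
\Pi_{1|1}=\tfrac34I_2,\quad
I_2-H_1=\diag\{\tfrac12,\tfrac34\}.
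\]
Thus \eqref{W2} and \eqref{W3} hold. By Theorem~\ref{thm:unique}, every optimal
reproduction has $\cov(X_0-Y_0)=\diag\{1/2,3/4\}$, which does not commute with
$\Sigma_{X_0}$. For an orthogonal $E_0$, the matrices $E_0\T\Delta_0E_0$ and
$E_0\T\Lambda_0E_0=\Sigma_{X_0}$ do commute. Hence no allocation with orthogonal
$E_0$ is optimal, however the $\delta_{t,i}$ are chosen.
\end{example}

\section{Conclusions and Future Directions}\label{sec:concl}

The finite-horizon NRDF of a Gauss-Markov process with average MSE distortion is
given by a single water level in time and space, provided the errors are
measured in the coordinates \eqref{W3}. We proved this by one change of measure,
without first restricting the class of reproductions. Our existence argument is
not an algorithm, and we make no claim that iterating the map in
Appendix~\ref{app:main} converges. That question, and the extension of the
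argument to an infinite horizon, are left for future work.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze \eqref{scheme}, then prove the converse, and finally solve
\eqref{W1}--\eqref{W3}. With
\[
G_t=E_t\T E_t,\qquad F_t=E_t\T(I_p-H_t)E_t,
\]
condition \eqref{W3} reads $G_n=I_p$ and $G_t=I_p+A_t\T F_{t+1}A_t$.

\paragraph{Upper Bound and Parts (2)--(5).}
Fix any allocation. The $i$th diagonal entry of $\Phi_t$ vanishes exactly when
$\eta_{t,i}=0$, so $\Phi_t\Theta_t=H_t$. Hence, with $\Gamma_t=E_tK_t$,
\[
\widetilde\Gamma_t:=E_t\tilde K_t=H_t\Gamma_t+\Phi_tV_t^c,
\]
which is the formula in (3). We show by induction that
\begin{equation}\label{induct}
X_t-A_{t-1}Y_{t-1}\sim N(0;\Pi_{t|t-1})\quad\text{is independent of }Y^{t-1}.
\end{equation}
This is true for $t=0$. If it holds at $t$, then
$\widehat X_{t|t-1}=A_{t-1}Y_{t-1}$, and $(\Gamma_t,\widetilde\Gamma_t)$ is a
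centered Gaussian vector independent of $Y^{t-1}$, with
\[
\cov(\Gamma_t)=\Lambda_t,\qquad
\cov(\widetilde\Gamma_t)=H_t^2\Lambda_t+H_t\Delta_t=H_t\Lambda_t
=\cov(\Gamma_t,\widetilde\Gamma_t).
\]
So $\Gamma_t-\widetilde\Gamma_t\sim N(0;\Delta_t)$ is independent of
$(\widetilde\Gamma_t,Y^{t-1})$. Equivalently, $X_t-Y_t\sim N(0;\Pi_{t|t})$ is
independent of $Y^t$. By \eqref{causal}, this gives \eqref{induct} at $t+1$.

This proves (4) and the law of $K_t$, and shows that the average MSE is $d$.
Part (5) follows from $Y_t=A_{t-1}Y_{t-1}+\tilde K_t$. For (2), both expressions
for $M_t$ equal $\cov(\tilde K_t)$, and by \eqref{forward}
\[
C_t\Pi_{t|t-1}=\Pi_{t|t-1}C_t\T=M_t=\Pi_{t|t-1}-\Pi_{t|t}.
\]
Since $M_tM_t^\dagger\tilde K_t=\tilde K_t$ almost surely and
$M_tM_t^\dagger M_t=M_t$, the two Kalman equations reduce to
$\widehat X_{t+1|t}=A_tY_t$ and to \eqref{forward}.

Finally, $\widetilde\Gamma_t$ has law $N(0;H_t\Lambda_t)$ given $Y^{t-1}$, and
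law $N(H_t\Gamma_t;H_t\Delta_t)$ given $(X^n,Y^{t-1})$. Its coordinates with
$\eta_{t,i}=0$ vanish, and for these $\lambda_{t,i}/\delta_{t,i}=1$. Subtracting
the Gaussian entropies of the other coordinates, we obtain
\[
I(X^n;Y_0^n|Y^{-1})=\sum_{t=0}^nI(X^n;\widetilde\Gamma_t|Y^{t-1})=(n+1)r.
\]
In particular, $R^{na}_{0,n}(D)\le r$ whenever \eqref{W2} holds.

\paragraph{Lower Bound.}
Fix $\xi>0$ and an allocation satisfying \eqref{W1}--\eqref{W3}. The matrices
$\Pi_{t|t-1}$ and $\Pi_{t|t}$ have the same range,
\[
\mathcal R_t=\{z\in\mathbb R^p:(E_tz)_i=0\text{ whenever }\lambda_{t,i}=0\}.
\]
By \eqref{forward}, $\mathcal R_{t+1}=A_t\mathcal R_t+\range B_t$, so by
induction $X_t\in\mathcal R_t$ almost surely. For $x,m$ in
$\mathcal R=\mathcal R_0\times\cdots\times\mathcal R_n$, put
\[
u_t=E_t(x_t-A_{t-1}m_{t-1}),\qquad v_t=E_t(x_t-m_t),
\]
and let $L(x,m)=\ell_0\ell_1\cdots\ell_n$, where $\ell_t$ is the following ratio
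of Gaussian densities on $\mathcal R_t$:
\begin{equation}\label{ratio}
\begin{aligned}
\ell_t&=\frac{dN(m_t;\Pi_{t|t})}{dN(A_{t-1}m_{t-1};\Pi_{t|t-1})}(x_t)\\
&=\exp\Bigg\{\frac12\sum_{i:\lambda_{t,i}>0}
\bigg(\log\frac{\lambda_{t,i}}{\delta_{t,i}}
+\frac{(1-\eta_{t,i})u_{t,i}^2-v_{t,i}^2}{\delta_{t,i}}\bigg)\Bigg\}.
\end{aligned}
\end{equation}
The key observation is that
\begin{equation}\label{mass}
\E\,L(X^n,m)=1\qquad\text{for every fixed }m\in\mathcal R.
\end{equation}
Indeed, suppose that weighting the source law by $\ell_0\cdots\ell_{t-1}$ gives
a probability measure under which $X_t\sim N(A_{t-1}m_{t-1};\Pi_{t|t-1})$, as it
does for $t=0$. Weighting further by $\ell_t$ gives a probability measure under
which $X_t\sim N(m_t;\Pi_{t|t})$. The weight depends only on $X^t$, so for $t<n$
the noise $B_tW_t$ keeps its law and stays independent of $X^t$. Hence
$X_{t+1}\sim N(A_tm_t;\Pi_{t+1|t})$, and the induction continues.

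Now take \emph{any} reproduction that satisfies \eqref{fidelity}, and let
$m=m(Y^n)\in\mathcal R$ have the components $m_t=\E\{X_t|Y^t\}$. By
\eqref{mass},
\[
\nu(dx,dy)=L(x,m(y))\,{\bf P}_{X^n}(dx)\,{\bf P}_{Y^n}(dy)
\]
is a probability measure. Also, $\log L(X^n,m)$ is integrable, being quadratic
in square integrable vectors. Nonnegativity of the relative entropy $\mathbb D$
gives
\begin{equation}\label{gibbs}
I(X^n;Y^n)-\E\log L(X^n,m)=\mathbb D({\bf P}_{X^n,Y^n}\|\nu)\ge0.
\end{equation}
Evaluate $u_t,v_t$ at $x=X^n$, and let $J_t=\cov(X_t-m_t)-\Pi_{t|t}$. Then
\begin{equation}\label{chain}
\begin{aligned}
2I(X^n;Y^n)-2(n+1)r
&\sr{(a)}{\ge}\sum_{t=0}^n\sum_{i:\lambda_{t,i}>0}
\frac{(1-\eta_{t,i})\E u_{t,i}^2-\E v_{t,i}^2}{\delta_{t,i}}\\
&\sr{(b)}{\ge}\frac1\xi\sum_{t=0}^n
\E\big\{u_t\T(I_p-H_t)u_t-\|v_t\|^2\big\}\\
&\sr{(c)}{=}\frac1\xi\sum_{t=0}^n
\big\{\trace(A_{t-1}\T F_tA_{t-1}J_{t-1})-\trace(G_tJ_t)\big\}\\
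&\sr{(d)}{=}-\frac1\xi\sum_{t=0}^n\trace J_t\ \sr{(e)}{\ge}\ 0,
\end{aligned}
\end{equation}
where the steps are justified as follows.
\begin{itemize}
\item[$(a)$] This is \eqref{gibbs} combined with \eqref{ratio}.
\item[$(b)$] If $\lambda_{t,i}\ge\xi$, then $\delta_{t,i}=\xi$. If
$0<\lambda_{t,i}<\xi$, then $\delta_{t,i}<\xi$ and $\eta_{t,i}=0$. In that case
the numerator is nonnegative, because $(E_tm_t)_i$ is the best mean square
estimate of $(E_tX_t)_i$ from $Y^t$. If $\lambda_{t,i}=0$, then
$u_{t,i}=v_{t,i}=0$.
\item[$(c)$] By \eqref{causal} and \eqref{forward}, the centered vector
$X_t-A_{t-1}m_{t-1}$ has covariance $\Pi_{t|t-1}+A_{t-1}J_{t-1}A_{t-1}\T$, while
$X_t-m_t$ has covariance $\Pi_{t|t}+J_t$. The terms $\trace(F_t\Pi_{t|t-1})$ and
$\trace(G_t\Pi_{t|t})$ both equal $\trace\Delta_t$ and cancel.
\item[$(d)$] Collect the coefficient of each $J_t$ and use \eqref{W3}.
\item[$(e)$] Use $\E\|X_t-m_t\|^2\le\E\|X_t-Y_t\|^2$, \eqref{fidelity} and
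\eqref{W2}.
\end{itemize}
Thus $R^{na}_{0,n}(D)\ge r$, and \eqref{value} holds for every solution of
\eqref{W1}--\eqref{W3}.

\paragraph{Existence.}
Brouwer's theorem states that a continuous map of a nonempty compact convex
subset of a Euclidean space into itself has a fixed point. Put $c_n=1$,
$c_t=1+\|A_t\|^2c_{t+1}$ and $\bar\xi=\max_tc_t\trace\Sigma_{X_t}$, so that
$\bar\xi\ge D$. We apply the theorem to
\[
\mathcal K=\big\{(\xi,G_0,\ldots,G_n):\ D/p\le\xi\le\bar\xi,\quad
G_t=G_t\T,\quad I_p\preceq G_t\preceq c_tI_p\big\}.
\]
From a point of $\mathcal K$, build an allocation forwards in time. Given
$\Pi_{t|t-1}$, let $S_t=\xi^{-1}G_t^{1/2}\Pi_{t|t-1}G_t^{1/2}$, choose an
orthogonal $O_t$ with $O_tS_tO_t\T$ diagonal, and put
\[
E_t=O_tG_t^{1/2},\qquad \eta_{t,i}=1-\xi/\max\{\xi,\lambda_{t,i}\}.
\]
Then $E_t\T E_t=G_t$ and \eqref{W1} holds. With $f(s)=\min\{s,1\}$ and
$g(s)=1/\max\{s,1\}$,
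\begin{equation}\label{spectral}
\Pi_{t|t}=\xi G_t^{-1/2}f(S_t)G_t^{-1/2}\preceq\xi I_p,\qquad
0\preceq F_t=G_t^{1/2}g(S_t)G_t^{1/2}\preceq G_t.
\end{equation}
Hence $\Pi_{t|t}$, $F_t$ and the distortion $d$ do not depend on the choice of
the $O_t$, and are continuous on $\mathcal K$. Define
\[
G_n'=I_p,\qquad G_t'=I_p+A_t\T F_{t+1}A_t\quad(t<n),
\]
and let $\xi'$ be the point of $[D/p,\bar\xi]$ nearest to $\xi+D-d$. (This
update of the level is adapted from \cite[Algorithm 1]{SCCL}.) By
\eqref{spectral}, $(\xi,G)\mapsto(\xi',G')$ is a continuous map of $\mathcal K$
into itself. At a fixed point \eqref{W3} holds, and it remains to check that
$d=D$.

If $d>D$, then $\xi'=\xi$ forces $\xi=D/p$. But then \eqref{spectral} gives
$d\le p\xi=D$, a contradiction. If $d<D$, then $\xi=\bar\xi$. Whenever
$\Pi_{t|t-1}=\Sigma_{X_t}$, we have
$\lambda_{t,i}\le\trace(G_t\Sigma_{X_t})\le\xi$, so $H_t=0$ and
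$\Pi_{t|t}=\Sigma_{X_t}$. By induction this holds for all $t$, so
$d=D_{\max}\ge D$, again a contradiction. Therefore \eqref{W2} holds. \qed

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

Fix one solution of \eqref{W1}--\eqref{W3} and its function $L$. For an optimal
reproduction, every step of \eqref{chain} is an equality. From $(e)$, $Y_t=m_t$
almost surely. From $(b)$ and the orthogonality principle,
\[
\E(u_{t,i}-v_{t,i})^2=\E u_{t,i}^2-\E v_{t,i}^2=0
\qquad\text{whenever }\lambda_{t,i}<\xi.
\]
Hence $Y_0^n$ lies almost surely in the subspace
\[
\mathcal V=\big\{m\in\mathcal R:\ \big(E_t(m_t-A_{t-1}m_{t-1})\big)_i=0
\text{ whenever }\lambda_{t,i}<\xi\big\}.
\]
From $(a)$, ${\bf P}_{X^n,Y^n}=\nu$. So the law of $X^n$ given $Y_0^n=m$ is
$L(x,m){\bf P}_{X^n}(dx)$.

The function $\log L$ is a constant plus a quadratic form in $(x,m)$. Completing
the square on the support of ${\bf P}_{X^n}$, which is a linear subspace, and
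using \eqref{mass}, we obtain
\[
L(\cdot,m)\,{\bf P}_{X^n}=N(\Psi m;\Sigma),\qquad m\in\mathcal R.
\]
The linear map $\Psi$ and the matrix $\Sigma$ depend only on $L$ and the source.
Thus $X^n$ is the sum of $\Psi Y_0^n$ and an independent $N(0;\Sigma)$ vector.
Gaussian characteristic functions have no zeros, so the law of $\Psi Y_0^n$ is
the same for all optimal reproductions.

It remains to show that $\Psi$ is injective on $\mathcal V$. Let
$m\in\mathcal V$ and $\Psi m=0$. Then $L(x,m)=L(x,0)$ for
${\bf P}_{X^n}$-almost every $x$, and by continuity also for $x=0$. At $x=0$ we
have $u_t=-E_tA_{t-1}m_{t-1}$ and $v_t=-E_tm_t$, and the numerators
$(1-\eta_{t,i})u_{t,i}^2-v_{t,i}^2$ in \eqref{ratio} vanish when
$\lambda_{t,i}<\xi$. By \eqref{W3},
\[
0=2\xi\log\frac{L(0,m)}{L(0,0)}
=\sum_{t=0}^n\big(m_{t-1}\T A_{t-1}\T F_tA_{t-1}m_{t-1}-m_t\T G_tm_t\big)
=-\sum_{t=0}^n\|m_t\|^2,
\]
so $m=0$. Both the law of $Y_0^n$ and the conditional law of $X^n$ given $Y_0^n$
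are therefore determined. \qed

\end{document}
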